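# The Exact Cost of $L_1$ and $L_2$ Regularization for Embeddings under Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding vectors are often fitted by minimizing a frequency-weighted squared loss plus an $L_1$ or $L_2$ penalty. Azar, Emami, Fletcher and Rangan analyze a message passing algorithm for this loss when the relative term frequencies are bounded. We ask how accurate its minimizer can be when the frequencies follow Zipf's law. We find the exact limiting error for every fixed fitted dimension, under the best possible tuning of the penalty.

With $n$ terms and $\delta n^2$ samples, for small fixed $\delta$, a normalized error tending to zero is achievable. Yet at the true dimension the best-tuned $L_1$ and $L_2$ estimators both have limiting error exactly $3/4$. Extra dimensions help, but they never catch up with a truncated table of raw residuals. The $L_2$ loss does have nearly optimal local minima, which are fixed points of message passing and are not global minima. A bound on the norms of the vectors removes the gap.

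## 1 Introduction

An embedding of a pair of discrete variables $(X_1,X_2)\in[n]\times[n]$ assigns vectors $\mathbf u_i,\mathbf v_j\in\mathbb R^d$ to their values. The inner product $\mathbf u_i^\top\mathbf v_j$ measures how strongly the values $i$ and $j$ are associated. Azar et al. (2023) study the estimation of these vectors from Poisson counts. They estimate the term frequencies by counting, replace the likelihood by a quadratic loss, and add an $L_1$ or $L_2$ penalty. They then seek its minimizer with biased low-rank approximate message passing (AMP).

Their main example of a frequency distribution is Zipf's law, in which term $i$ has frequency proportional to $i^{-\alpha}$ with $\alpha\approx1$. Their theorem requires bounded relative frequencies, so it does not cover this example. A natural hope is that the estimator stays accurate under Zipf's law if the penalty is well tuned and the loss is minimized exactly. We show that it does not, and we compute what is lost.

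The reason is geometric. Place the pair $(i,j)$ at the point $(\log_n i,\log_n j)$ of the unit square. For $\alpha=1$ the signal energy is spread uniformly over this square, and $n^{1+\gamma}$ samples suffice to learn the part $[0,\gamma]^2$.

Scale can be moved freely between the two factors. As a result, a power penalty charges about the same for all rectangles $[0,s]\times[0,t]$ with a given value of $s+t$. The penalty must prevent a dimension from copying the noise in the most frequent column, which is a rectangle with $t=0$ and $s>\gamma$. It then excludes every rectangle with $s+t>\gamma$. The largest remaining rectangle has area $\gamma^2/4$.

We prove the following.

- *Exact error of the regularized estimator:* The best-tuned $L_2$ estimator recovers a fraction $\gamma^2/4$ of the signal, against an optimum of $\gamma^2$. The $L_1$ estimator recovers $(3\gamma-1)_+^2/16$. The results hold for actual Poisson counts with estimated frequencies.
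- *Over- and under-parameterization:* The formula covers every fixed fitted dimension, a question raised at the end of Azar et al. (2023). With $j$ times the true dimension, the $L_2$ estimator recovers $\gamma^2j/(2j+2)$.
- *Good fixed points are not global minima:* The $L_2$ loss has AMP fixed points whose error is arbitrarily close to the optimum. At the same penalty, its global minimizers are worse than the zero estimate.
- *A remedy, and other exponents:* Adding a norm bound restores the optimal error. For $1<\alpha<2$, the $L_2$ estimator is suboptimal by a polynomial factor.

**Prior work:** The closest work is by Salakhutdinov and Srebro (2010). They gave a two-block example in which no strength of trace-norm regularization suits both frequent and rare items, and they proposed weighting the penalty by frequency. The observation that nonuniform sampling harms this penalty is theirs. We obtain exact limits under Zipf's law with a rank constraint, and we show that partial frequency weighting does not help here. Max-norm constraints were used against nonuniform sampling by Cai and Zhou (2016), and were combined with the trace norm by Fang et al. (2018). Our remedy is of that kind.

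Exact errors under inhomogeneous noise are known for bounded profiles (Guionnet et al., 2022; Zhang and Mondelli, 2024). Zipf scaling laws are known for linear and random-features bigram models (Kunstner and Bach, 2025; Enoch and Dohmatob, 2026), which do not learn two factors jointly. Unweighted two-factor ridge factorization has no spurious local minima (see Chen et al., 2025), while Mehta et al. (2018) found such minima numerically in regularized linear networks. The recent sharp guarantees of McRae and Zhang (2026) assume a restricted isometry, which Zipf weights violate. We know of no earlier exact error formula for penalized factorization under Zipf's law.

## 2 Problem Formulation

### 2.1 Zipf Model for the Counts

Let $U^*,V^*\in\mathbb R^{n\times d}$ have the true embeddings $\mathbf u_i,\mathbf v_j$ as rows. Given these, the counts are independent, with

$$
Z_{ij}\sim\mathrm{Poisson}\big(\mu_{ij}\,e^{\mathbf u_i^\top\mathbf v_j/\sqrt n}\big),\qquad \mu_{ij}=n\ell\,(ij)^{-\alpha}.
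$$

The parameter $\ell$ sets the amount of data. With $H=\sum_{i\le n}i^{-\alpha}$, the nominal number of samples is $N=\sum_{ij}\mu_{ij}=n\ell H^2$.

### 2.2 Measurements

The estimator uses a residual matrix $\widetilde Y$ and weights $P=\mathrm{diag}(p_i)$, $Q=\mathrm{diag}(q_j)$. For $U,V\in\mathbb R^{n\times k}$, write

$$
T=T(U,V)=\sqrt\ell\,P^{1/2}UV^\top Q^{1/2},\qquad T^*=T(U^*,V^*).
$$

We consider two measurement models.

- *Count model.* Let $Z_{i+}$, $Z_{+j}$ and $Z_{\rm tot}$ be the row sums, column sums and total. Set $p_i=Z_{i+}/\sqrt{n\ell Z_{\rm tot}}$ and $q_j=Z_{+j}/\sqrt{n\ell Z_{\rm tot}}$. With $\widehat\mu_{ij}=n\ell p_iq_j$, set $\widetilde Y_{ij}=(Z_{ij}-\widehat\mu_{ij})/\sqrt{\widehat\mu_{ij}}$. Up to normalization, this is the frequency counting step of Azar et al.
- *Gaussian model.* Set $p_i=q_i=i^{-\alpha}$ and $\widetilde Y=T^*+W$, with $W_{ij}$ i.i.d. $\mathcal N(0,1)$. This is the approximation under which they derive state evolution.

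We use their normalized error,

$$
\mathrm{MSE}=\|T-T^*\|_F^2\,/\,\|T^*\|_F^2 .
$$

The same definition applies to an arbitrary matrix estimate $T$. The zero estimate has error $1$.

## 3 Regularized Estimation

### 3.1 Loss and Penalties

For a fitted dimension $k$ and a strength $\lambda\ge0$, the loss is

$$
L(U,V)=\tfrac12\|\widetilde Y-T\|_F^2+\lambda R,\qquad
R=\tfrac12\sum_{i,a}p_i^{\omega}|U_{ia}|^\rho+\tfrac12\sum_{j,a}q_j^{\omega}|V_{ja}|^\rho .
\tag{1}
$$

We allow two families of penalties:

- $\omega=0$ and $1\le\rho\le2$. The endpoints are the two penalties of Azar et al.
- $\rho=2$ and $0\le\omega<1$. These are the partially weighted penalties of Salakhutdinov and Srebro.

Separate positive strengths for $U$ and $V$ give nothing new, since the substitution $(U,V)\mapsto(tU,V/t)$ makes them equal.

### 3.2 Fixed Points

Take $\rho=2$ and $\omega=0$. Put $r_i^u=\sqrt{n\ell}\,p_i$, $r_j^v=\sqrt{n\ell}\,q_j$, $A=\mathrm{diag}(r^u)^{1/2}U$ and $B=\mathrm{diag}(r^v)^{1/2}V$. The pair $(U,V)$ is a fixed point of biased low-rank AMP if there are $k\times k$ matrices $\Gamma^a,\Gamma^b$ such that, with $F^a=B^\top B/n-\Gamma^a$,

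$$
A_{i*}=\Big[\tfrac1{\sqrt n}\widetilde YB-A\Gamma^a\Big]_{i*}\Big(F^a+\tfrac{\lambda}{r_i^u}I\Big)^{-1},\qquad
\Gamma^b=\frac1n\sum_i\Big(F^a+\tfrac\lambda{r_i^u}I\Big)^{-1},
\tag{2}
$$

and the same equations hold with the two sides exchanged. When the inverses exist, $\Gamma^a$ cancels from the first equation, which then says $\partial L/\partial U=0$.

## 4 Analysis in the Large System Limit

### 4.1 Formal model

We let $n\to\infty$ with $d,k,\rho,\omega$ fixed. The $\mathbf u_i$ and the $\mathbf v_j$ are independent i.i.d. samples from two fixed sub-Gaussian laws with mean zero and covariance $I_d$. We assume

$$
N=n^{1+\gamma+o(1)}\ \text{ for some }\gamma\in(0,1],\qquad N\le \frac{n^2}{20d}.
\tag{3}
$$

Thus $\ell=n^{\gamma+o(1)}$. The scaling $N=\delta n^2$ of Azar et al. is included, with $\gamma=1$, when $\delta\le1/(20d)$.

Except in Theorem 4, we take $\alpha=1$ and allow either measurement model. Limits are in probability, and "w.h.p." means with probability tending to one.

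### 4.2 Main results

Divide $k$ as evenly as possible into nonnegative integers $k_1,\dots,k_d$. Define

$$
c_{k,d}=\frac1{2d}\sum_{b=1}^d\frac{k_b}{k_b+1},\qquad
\theta_c=\frac{1+\omega}2-\frac\rho4(1-\gamma),\qquad
\tau(\theta)=\frac{2(\gamma-\theta)_+}{1-\omega}.
$$

Note that $c_{d,d}=1/4$, that $c_{k,d}<1/2$ for all $k$, and that $\tau(\theta_c)\le\gamma$.

**Theorem 1.** *The global minimizers of (1) satisfy the following.*

*(a) If $\lambda=n^\theta$ with $\theta>\theta_c$, their MSE converges to $1-c_{k,d}\,\tau(\theta)^2$.*

*(b) If $\lambda=n^\theta$ with $\theta<\theta_c$, their MSE exceeds $1$ w.h.p. It tends to infinity if $N=o(n^2)$.*

*(c) The infimum of the MSE over all $\lambda\ge0$ and all global minimizers converges to*

$$
1-c_{k,d}\,\tau(\theta_c)^2 .
$$

Part (c) allows $\lambda$ to be chosen with knowledge of both the data and the truth. The next result gives the benchmarks.

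**Theorem 2.** *Let $0<\theta<\gamma$.*

*(a) For every estimator and every $\epsilon>0$, $\mathrm{MSE}\ge1-\gamma^2-\epsilon$ w.h.p.*

*(b) Take $\rho=2$, $\omega=0$, $k=d$ and $\lambda=n^\theta$. Every minimizer of (1) among matrices whose rows have norm at most $\log n$ has $\mathrm{MSE}\le1-(\gamma-\theta)^2+o_P(1)$.*

*(c) The truncated table $T_{ij}=\widetilde Y_{ij}\mathbf 1\{ij\le n^{\gamma-\theta}\}$ has $\mathrm{MSE}\to1-(\gamma-\theta)^2/2$.*

The table below lists the limit of $1-\mathrm{MSE}$ under the best tuning.

| Estimator | $N=n^{1+\gamma+o(1)}$ | $N=\delta n^2$, $\delta\le 1/(20d)$ |
|---|---|---|
| $L_1$, $k=d$ | $(3\gamma-1)_+^2/16$ | $1/4$ |
| Weighted $L_2$, $k=d$ | $(\gamma-\omega)_+^2/(4(1-\omega)^2)$ | $1/4$ |
| $L_2$, $k\le d$ | $\gamma^2k/(4d)$ | $k/(4d)$ |
| $L_2$, $k=jd$ | $\gamma^2j/(2j+2)$ | $j/(2j+2)$ |
| Truncated table | $\gamma^2/2$ | $1/2$ |
| $L_2$ with a norm bound (optimal) | $\gamma^2$ | $1$ |

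The next theorem shows that the obstacle is specific to global minimization.

**Theorem 3.** *Take $\rho=2$, $\omega=0$, $k=d$ and $\lambda=n^\theta$ with $0<\theta<\gamma/2$. W.h.p., the loss (1) has a local minimizer that is a fixed point of biased low-rank AMP, and whose MSE converges to $1-(\gamma-\theta)^2$.*

Here $\theta_c=\gamma/2$, so by Theorem 1(b) this local minimizer is not global. The fixed-point lemma of Azar et al. therefore cannot be strengthened to global optimality. By Theorem 1(c), any fixed point with error asymptotically below $1-\gamma^2/4$ must fail to be a global minimizer.

Finally, the gap is not confined to $\alpha=1$.

**Theorem 4.** *In the Gaussian model, let $1<\alpha<2$, $\gamma<1$, $\rho=2$, $\omega=0$ and $k=d$. For every $\epsilon>0$, w.h.p. all global minimizers of (1), for all $\lambda\ge0$, satisfy*

$$
\mathrm{MSE}\ge\ell^{-(\alpha-1)/2-\epsilon}.
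$$

*The rank-$d$ SVD of the leading square block of $\widetilde Y$ of side $\lceil\ell^{1/\alpha}\rceil$ has $\mathrm{MSE}\le\ell^{-(\alpha-1)/\alpha+\epsilon}$ w.h.p.*

## 5 Proofs

### 5.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\rho$ for the entrywise norm. The relation $X\lesssim Y$ means $X\le n^{o(1)}Y$. The matrix $W_{[K]}$ keeps the entries of $W$ with $i,j\le K$. Put

$$
\mathcal E=N/n=\ell H^2,\qquad \lambda_c=n^{(1+\omega)/2}(\ell/n)^{\rho/4}=n^{\theta_c+o(1)},\qquad \nu=\tfrac12-\tfrac\omega\rho>0 .
$$

For matrices or vectors, let $|U|_P=\|P^{1/2}U\|_F$ and $|V|_Q=\|Q^{1/2}V\|_F$. Let $x_a,y_a$ be the columns of $U,V$, and let $\bar x_a=P^{\omega/\rho}x_a$ and $\bar y_a=Q^{\omega/\rho}y_a$. Then

$$
T=\sqrt\ell\sum_aP^\nu\bar x_a\bar y_a^\top Q^\nu,\qquad R=\tfrac12\sum_a\big(\|\bar x_a\|_\rho^\rho+\|\bar y_a\|_\rho^\rho\big).
$$

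Replacing $(x_a,y_a)$ by $(tx_a,y_a/t)$ leaves $T$ unchanged. The best $t$ makes the contribution of this pair to $R$ equal to $(\|\bar x_a\|_\rho\|\bar y_a\|_\rho)^{\rho/2}$. We call this *balancing*. Since $\rho\le2$, it follows that

$$
\sum_a\|\bar x_a\|_\rho\|\bar y_a\|_\rho\le R^{2/\rho}.
\tag{4}
$$

We use three known inequalities. Throughout, $C$ denotes a constant independent of $n$.

- (Tropp, 2016.) A $K\times K$ matrix $X$ with independent centered entries of variance at most $2$ satisfies $\mathbb E\|X\|\le C\log(2K)\big(\sqrt K+(\mathbb E\max_{ij} X_{ij}^2)^{1/2}\big)$.
- (Riesz–Thorin.) For $1\le\rho\le2$, $|x^\top Xy|\le(\max_{ij}|X_{ij}|)^{2/\rho-1}\|X\|^{2-2/\rho}\|x\|_\rho\|y\|_\rho$.
- (Chevet; see Gordon, 1985.) For a standard Gaussian matrix $W$ and fixed $X,X'$, $\mathbb E\|XWX'\|\le\|X\|_F\|X'\|+\|X\|\|X'\|_F$.

**Lemma 1.** *Let $\alpha=1$. In both models there are events of probability tending to one on which the following hold, with deterministic $o(\cdot)$ terms.*

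*(A) $\max_i|ip_i-1|+\max_j|jq_j-1|=o(1)$.*

*(B) $\max_i\|\mathbf u_i\|\le\log n$ and $\max_{K\le n}\|\sum_{i\le K}p_i\mathbf u_i\mathbf u_i^\top-(\log K)I\|=o(\log n)$. The same holds for $q_j,\mathbf v_j$.*

*(C) $\widetilde Y=S+W$, where $\|S-T^*\|_F=o(\sqrt{\mathcal E})$. Uniformly in $K,i,j$, we have $\|W_{[K]}\|\lesssim\sqrt K$ and $|W_{ij}|\lesssim\sqrt{\min(i,j)}$.*

*(D) $\sum_i\widetilde Y_{i1}^2\ge n/2$.*

*Proof.* Sub-Gaussian tails bound the norms of the embeddings. Given the embeddings, $Z_{i+}$ is Poisson with mean $(1+o(1))n\ell H/i\ge\ell$, and similarly for $Z_{+j}$. A union bound gives (A). By Kolmogorov's maximal inequality, the partial sums of $(\mathbf u_i\mathbf u_i^\top-I)/i$ are uniformly $O_P(1)$. This gives (B).

We prove (C) and (D) in the count model. The Gaussian model needs only the estimates for $W^0$ below.

*True frequencies.* Let $Y^0_{ij}=(Z_{ij}-\mu_{ij})/\sqrt{\mu_{ij}}$. Write $Y^0=S^0+W^0$, where $S^0$ is the mean given the embeddings. By Taylor expansion, $S^0$ differs from the matrix $[\sqrt{\ell/(ij)}\,\mathbf u_i^\top\mathbf v_j]$ by at most $\sqrt N\log^4n/n\le\log^4n$ in Frobenius norm.

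The entries of $W^0$ are conditionally independent, with variance $1+o(1)$. The variables $|W^0_{ij}|/(1+\mu_{ij}^{-1/2})$ have uniform exponential tails, and $\mu_{ij}^{-1}\le\min(i,j)$. Hence

$$
\mathbb E\max_{ij}\,(W^0_{ij})^2/\min(i,j)\le C\log^2n .
$$

Tropp's inequality gives $\mathbb E\|W^0_{[K]}\|\le C\sqrt K\log^2n$. Markov's inequality and a union bound over dyadic $K$ show that $W^0$ satisfies both bounds in (C). Its first column has bounded fourth moments, since $\mu_{i1}\ge\ell$. That column therefore has squared norm $(1+o_P(1))n$.

*Estimated frequencies.* Let $w$ be the unit vector $w_i=(iH)^{-1/2}$. Put $f=Y^0w$, $g=(Y^0)^\top w$ and $\zeta=w^\top Y^0w$. Since $\sqrt{\mu_{ij}}=\sqrt Nw_iw_j$, we have

$$
\frac{\widehat\mu_{ij}}{\sqrt{\mu_{ij}}}=\frac{(\sqrt Nw+f)_i(\sqrt Nw+g)_j}{\sqrt N+\zeta}.
$$

Therefore

$$
\Big[\frac{Z_{ij}-\widehat\mu_{ij}}{\sqrt{\mu_{ij}}}\Big]=Y^0-\frac{\sqrt N\,(fw^\top+wg^\top-\zeta ww^\top)+fg^\top}{\sqrt N+\zeta}.
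\tag{5}
$$

Split $f=f'+f''$ with $f'=S^0w$ and $f''=W^0w$, and split $g$ in the same way. Since $\sum_j\mathbf v_j/j=O_P(1)$, we have $\|f'\|=O_P(\sqrt\ell)$. Likewise $\|g'\|$ and $\zeta$ are $O_P(\sqrt\ell)$. The entries of $f''$ are the centered row sums of $Z$, scaled to variance $1+o(1)$. So $\|f''\|=O_P(\sqrt n)$, and $\|f''\|_\infty\le\log n$ w.h.p. The same holds for $g''$.

In (5), assign the terms $f'w^\top$, $wg'^\top$ and $\zeta ww^\top$ to $S$. They have Frobenius norm $O_P(\sqrt\ell)=o_P(\sqrt{\mathcal E})$. Assign the other corrections to $W$. The terms $f''w^\top$ and $wg''^\top$ satisfy the bounds in (C). So does $fg^\top/\sqrt N$: its leading $K\times K$ block has norm $\lesssim(\ell+K)/\sqrt{n\ell}\lesssim\sqrt K$, and its entries are $\lesssim\sqrt{\ell/n}$.

The first column of $S^0$ has squared norm $O_P(\ell H)=o_P(n)$. The first column of $f''w^\top$ has squared norm $O_P(n/H)$, and those of the remaining corrections are also $o_P(n)$. Finally, by (A), $\widetilde Y$ is obtained from (5) by multiplying on both sides by diagonal matrices that tend to $I$. This proves (C) and (D). ∎

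Except in the proofs of Theorems 2(a) and 4, we now fix an arbitrary sequence of outcomes in these events and argue deterministically.

We call $\{n^s\le i<n^{s'}\}\times\{n^t\le j<n^{t'}\}$ a rectangle of *area* $(s'-s)(t'-t)$. By (B), the restriction of $T^*$ to it has $d$ leading singular values, each with square

$$
(\text{area}+o(1))\,\mathcal E .
\tag{6}
$$

In particular, $\|T^*\|_F^2=(d+o(1))\mathcal E$.

### 5.2 The Price of Fitting Noise

The next two lemmas identify $\lambda_c$, up to a factor $n^{o(1)}$, as the strength needed to suppress the noise.

**Lemma 2.** *For all $U,V$,*

$$
|\langle W,T\rangle|\lesssim\lambda_cR\,\big(\|T\|_F/\sqrt n\big)^{1-\rho/2}.
\tag{7}
$$

*Moreover, $W=W^-+W^+$ with $\|P^{1/2}W^-\|\lesssim1$ and $\|W^+Q^{1/2}\|\lesssim1$.*

*Proof.* For dyadic $K<2n$, let $W_K=W_{[K]}-W_{[K/2]}$. It consists of two rectangular pieces. The piece $W_K^-$ has $K/2<i\le K$ and $j\le K$. The piece $W_K^+$ has $i\le K/2<j\le K$. By (A) and (C), $\|P^{1/2}W_K^-\|\lesssim1$ and $\|W_K^+Q^{1/2}\|\lesssim1$. Summing over $K$ proves the second claim.

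In the same way, $\|P^\nu W_KQ^\nu\|\lesssim K^{1/2-\nu}$. If $\rho<2$, then $\nu=1/2$ and the entries of this matrix are $\lesssim K^{-1/2}$. For both families of penalties, Riesz–Thorin and (4) give

$$
|\langle W_K,T\rangle|\lesssim\sqrt\ell\,K^{1/2-(1-\omega)/\rho}R^{2/\rho}.
$$

Since $T$ has rank at most $k$, we also have $|\langle W_K,T\rangle|\lesssim\sqrt K\|T\|_F$. The geometric mean of the two bounds, with weights $\rho/2$ and $1-\rho/2$, is

$$
K^{\omega/2}\ell^{\rho/4}R\,\|T\|_F^{1-\rho/2}.
$$

Summing over $K$ gives (7). ∎

**Lemma 3.** *Every global minimizer satisfies $\|T\|_F\lesssim\sqrt n$ and*

$$
0\le L(0,0)-L(U,V)=\tfrac12\|T\|_F^2-(1-\tfrac\rho2)\lambda R .
\tag{8}
$$

*If $\lambda\le\lambda_c/8$, then $\|T\|_F^2\ge n/4$.*

*Proof.* The function $t\mapsto L(\sqrt t\,U,\sqrt t\,V)$ is stationary at $t=1$, so

$$
\langle\widetilde Y,T\rangle=\|T\|_F^2+\tfrac\rho2\lambda R .
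$$

This gives (8). It also gives $\|T\|_F\le\sqrt k\,\|\widetilde Y\|\lesssim\sqrt n$.

Let $\Sigma=\sum_i\widetilde Y_{i1}^2\ge n/2$. Consider the single pair in which $\bar y$ is the first coordinate vector and $\bar x_i=\widetilde Y_{i1}/(\sqrt\ell\,(p_iq_1)^\nu)$. It reproduces the first column of $\widetilde Y$, so it lowers the squared-error term by $\Sigma/2$.

By (A), $\|\bar x\|^2\le2n^{2\nu}\Sigma/\ell$. Hölder's inequality then gives $\|\bar x\|_\rho^\rho\le n^{1-\omega}(2\Sigma/\ell)^{\rho/2}$. After balancing,

$$
R\le\frac n{\lambda_c}\Big(\frac{2\Sigma}n\Big)^{\rho/4}\le\frac{2\Sigma}{\lambda_c}.
$$

If $\lambda\le\lambda_c/8$, this pair lowers $L$ by at least $\Sigma/4\ge n/8$. A global minimizer does at least as well, and (8) gives the claim. ∎

### 5.3 Low-Rank Matrices Supported on a Triangle

The constant $c_{k,d}$ comes from the following inequality. The nested basis in its proof is a device familiar from finite-rank operators in nest algebras (Erdos, 1968).

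**Lemma 4.** *Let $M=(M_{st})_{s,t\ge1}$ be a matrix of $d\times d$ blocks with rank at most $k$. Let $D\ge0$ be an integer, and suppose $M_{st}=0$ whenever $s+t>D$. Then*

$$
\sum_{s,t}\big(2\,\mathrm{tr}\,M_{st}-\|M_{st}\|_F^2\big)\le d\,c_{k,d}\,D^2 .
$$

*Proof.* Only indices $s,t<D$ matter. For $1\le t<D$, let $\mathcal V_t$ be the span of the rows in the block rows $s\ge D-t$. These spaces increase with $t$, and $\mathcal V_t$ is supported on the first $t$ block columns.

Choose an orthonormal basis $e_1,\dots,e_{k'}$ of the row space, with $k'\le k$, such that each $\mathcal V_t$ is spanned by an initial segment. Let $t_a$ be the first $t$ with $e_a\in\mathcal V_t$. Set $t_a=0$ for $a\le0$ and $t_a=D$ for $a>k'$.

Let $\Omega=[I_d\ I_d\ \cdots\ I_d]$ and $G_a=\sum_{b\le a}\Omega e_be_b^\top\Omega^\top$, with $G_a=0$ for $a\le0$. The vectors $e_1,\dots,e_a$ are supported on the first $t_a$ blocks, so $G_a\preceq t_aI$. Also, $G_a-G_{a-i+1}$ has rank at most $i-1$. By Weyl's inequality, the $i$-th largest eigenvalue of $G_a$ is at most $t_{a-i+1}$. Thus

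$$
\mathrm{tr}\,G_a\le t_a+t_{a-1}+\dots+t_{a-d+1}.
$$

If $t_a\le t<t_{a+1}$, the rows of the block row $M_{D-t}$ lie in the span of $e_1,\dots,e_a$. Its contribution $2\langle M_{D-t},\Omega\rangle-\|M_{D-t}\|_F^2$ is then at most $\mathrm{tr}\,G_a$. So the total is at most

$$
\sum_{a=1}^{k'}(t_{a+1}-t_a)(t_a+\dots+t_{a-d+1})=\sum_{a=1}^{k'}t_a(t_{a+d}-t_a).
$$

Split the last sum by the residue of $a$ modulo $d$. A class with $j$ indices cuts $[0,D]$ into intervals of lengths $\delta_0,\dots,\delta_j$, and it contributes

$$
\tfrac12\Big(D^2-\sum_i\delta_i^2\Big)\le\frac{j\,D^2}{2(j+1)} .
$$

The class sizes are at most $k_1,\dots,k_d$ in some order. ∎

To apply this, fix an integer $J\ge2$. For $1\le s<J$, let $I_s=\{i:n^{s/J}\le i<n^{(s+1)/J}\}$. Let $X_s$ be $P^{1/2}U^*$ with the rows outside $I_s$ set to zero, and let $E_s=X_s(X_s^\top X_s)^{-1/2}$. Define $E'_t$ in the same way from $Q^{1/2}V^*$.

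Call a sequence of column pairs $(x,y)$ *$\tau$-confined* if, for every fixed $J$ and all $1\le s,t<J$ with $s+t>\tau J$,

$$
\|E_s^\top P^{1/2}x\|\,\|E_t'^\top Q^{1/2}y\|\to0 .
\tag{9}
$$

**Lemma 5.** *Let $0\le\tau\le1$.*

*(i) A pair with $\|\bar x\|_\rho\|\bar y\|_\rho\lesssim n^{(1-\omega)\tau/\rho}$ is $\tau$-confined. In particular, all pairs are $\tau$-confined if $R\lesssim n^{(1-\omega)\tau/2}$.*

*(ii) If all $k$ pairs are $\tau$-confined, then $\liminf\mathrm{MSE}\ge1-c_{k,d}\tau^2$.*

*Proof.* (i) By (B), Hölder's inequality and $\sum_ip_i\lesssim1$,

$$
\|E_s^\top P^{1/2}x\|\lesssim\sum_{i\in I_s}p_i|x_i|=\sum_{i\in I_s}p_i^{1-1/\rho}p_i^{(1-\omega)/\rho}|\bar x_i|\lesssim n^{-(1-\omega)s/(J\rho)}\|\bar x\|_\rho .
$$

Multiplying by the same bound for $y$ gives (9). The second statement follows from (4).

(ii) We may pass to a subsequence on which the MSE converges to a finite limit inferior. Define

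$$
M_{st}=J\mathcal E^{-1/2}E_s^\top TE'_t .
$$

By (B), the corresponding blocks for $T^*$ tend to $I_d$. The matrices $M$ are bounded, so they converge along a further subsequence. The limit has rank at most $k$, and by (9) it vanishes for $s+t>\tau J$.

The matrices $[E_1\cdots E_{J-1}]$ and $[E'_1\cdots E'_{J-1}]$ have orthonormal columns. Applying Lemma 4 to the limit, with $D=\lfloor\tau J\rfloor$, gives

$$
\lim\mathrm{MSE}\ge\frac1{dJ^2}\sum_{s,t=1}^{J-1}\|M_{st}-I_d\|_F^2\ge\Big(1-\frac1J\Big)^2-c_{k,d}\tau^2 .
$$

Now let $J\to\infty$. ∎

### 5.4 Proof of Theorem 1

**Part (b).** Suppose $\lambda\le\lambda_c/8$, which holds eventually if $\theta<\theta_c$. By Lemma 3 and (6),

$$
\frac{\|T\|_F^2}{\|T^*\|_F^2}\ge(1-o(1))\frac{n^2}{4dN}\ge5-o(1).
$$

Both claims follow from the triangle inequality.

**Part (a).** We first build a comparison point $(U_0,V_0)$. If $\tau(\theta)=0$, take it to be zero. Otherwise fix $0<\tau'<\tau(\theta)$.

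For each coordinate $b\in[d]$, put $h=\tau'/(k_b+1)$ and use $k_b$ column pairs, indexed by $e=1,\dots,k_b$. Pair $e$ consists of column $b$ of $U^*$ restricted to $n^{(e-1)h}\le i<n^{eh}$, and column $b$ of $V^*$ restricted to $j<n^{\tau'-eh}$.

For each $b$ these rectangles are disjoint, and their total area is $\tau'^2k_b/(2k_b+2)$. By (B), pieces from different coordinates have inner product $o(\mathcal E)$. So $T_0=T(U_0,V_0)$ has limiting MSE $1-c_{k,d}\tau'^2$. After balancing, $R_0\lesssim n^{(1-\omega)\tau'/2}$, and hence $\lambda R_0=o(\mathcal E)$.

Up to a constant,

$$
L=\tfrac12\|S-T\|_F^2-\langle W,T\rangle+\lambda R .
\tag{10}
$$

Both a global minimizer and the comparison point have $\|T\|_F\lesssim\sqrt n$. Since $\theta>\theta_c$, (7) gives $|\langle W,T\rangle|\le\lambda R/2$ for both. Therefore

$$
\|S-T\|_F^2+\lambda R\le\|S-T_0\|_F^2+3\lambda R_0 .
$$

Letting $\tau'\uparrow\tau(\theta)$ proves the upper bound on the MSE. The same inequality gives $R\lesssim n^{\gamma-\theta}\le n^{(1-\omega)\tau(\theta)/2}$. Lemma 5 then gives the matching lower bound.

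**Part (c).** The upper bound follows from (a) by letting $\theta\downarrow\theta_c$.

For the lower bound, take any sequence of strengths and global minimizers. We may assume $\mathrm{MSE}\le1$. Then $\|T\|_F$ and $\|S-T\|_F$ are $O(\sqrt{\mathcal E})$, and $\lambda>\lambda_c/8$ by the proof of (b). By Lemma 5(ii), it suffices to show that every pair is $\tau(\theta_c)$-confined.

If $\rho<2$, then (8) gives $\lambda R=O(\mathcal E)$, and Lemma 5(i) applies.

If $\rho=2$, the loss is unchanged by a common rotation of $U$ and $V$. We may therefore assume that $U^\top PU$ is diagonal. Then $\|T\|_F^2=\ell\sum_a|x_a|_P^2|y_a|_Q^2$, so every pair satisfies

$$
|x|_P\,|y|_Q\lesssim1 .
\tag{11}
$$

The stationarity conditions for a pair are

$$
\lambda\bar x=\sqrt\ell\,P^\nu(\widetilde Y-T)Q^\nu\bar y,\qquad \lambda\bar y=\sqrt\ell\,Q^\nu(\widetilde Y-T)^\top P^\nu\bar x .
$$

They imply $\|\bar x\|=\|\bar y\|$. Zero pairs are confined. For the others, we may assume by symmetry that $0<|y|_Q\le|x|_P$.

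Fix $J$, put $\epsilon=\nu/(2J)$, and let $h\ge n^\epsilon$. The entries of $\bar x$ with $p_i^\nu\ge1/h$ have total norm at most $h|x|_P$. For the other entries, use stationarity with

$$
\widetilde Y-T=(S-T)+W^-+W^+ .
$$

We have $\sqrt\ell/\lambda\le8n^{-\omega/2}$. By Lemma 2, both $\|P^\nu W^-\|$ and $\|W^+Q^\nu\|$ are $\lesssim n^{\omega/2}$. Hence

$$
\|\bar x\|\lesssim h|x|_P+\frac{\ell}{\lambda_ch}|y|_Q+|y|_Q+\frac{\|\bar y\|}h .
$$

The last term can be absorbed into the left side, and the third is at most the first. Choose

$$
h=\max\Big\{n^\epsilon,\ \sqrt{\ell|y|_Q/(\lambda_c|x|_P)}\Big\}.
$$

Then the second term is also at most the first, and $\|\bar x\|\lesssim h|x|_P$. There are two cases.

- If $h>n^\epsilon$, then (11) gives $\|\bar x\|\|\bar y\|=\|\bar x\|^2\lesssim\ell/\lambda_c$. The estimate in Lemma 5(i) gives (9) with $\tau=\tau(\theta_c)$.
- If $h=n^\epsilon$, then $\|E_s^\top P^{1/2}x\|\lesssim n^{-\nu/J}\|\bar x\|\lesssim n^{-\epsilon}|x|_P$ for every $s\ge1$. Since $\|E_t'^\top Q^{1/2}y\|\le|y|_Q$, (11) again gives (9).

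This completes the proof. ∎

### 5.5 Proof of Theorem 2

**Part (a).** We may assume $\gamma<1$. By (A), we may also measure the error with the weights $p_i=q_i=1/i$. Put $K=n^{\gamma+\epsilon}$, with $\epsilon$ small. Let $T'$ be the part of the estimate in the rows $i>K$.

Condition on the data and on $V^*$. The $\mathbf u_i$ are then independent, with some means $m_i$. For a sub-Gaussian prior, the variational formula for relative entropy gives

$$
\mathbb E\|m_i\|^2\le C\,I(\mathbf u_i;\text{data}\mid V^*).
$$

This information is at most the mean relative entropy of row $i$ with respect to its law when $\mathbf u_i=0$. With $z=\mathbf u_i^\top\mathbf v_j/\sqrt n$, cell $(i,j)$ contributes at most $\mu_{ij}\mathbb E[z^2e^{|z|}]\le C\ell/(ij)$ in either model. Thus $\mathbb E\|m_i\|^2\le C\ell H/i$.

Separating mean and variance, the conditional second moment of $\langle T',T^*\rangle$ is at most

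$$
\ell\,|V^*|_Q^2\,\|T'\|_F^2\Big(\sum_{i>K}\frac{\|m_i\|^2}i+\frac1K\,\mathbb E\big[\max_i\|\mathbf u_i\|^2\,\big|\,\text{data},V^*\big]\Big).
$$

The bracket has mean at most $C(\ell H+\log n)/K\to0$. So $\langle T',T^*\rangle=o_P(\sqrt{\mathcal E})\|T'\|_F$. Conditioning on $U^*$ gives the same bound for the part with $i\le K<j$.

The squared error outside the leading $K\times K$ block is therefore at least the energy of $T^*$ there, minus $o_P(\mathcal E)$. By (6), $\mathrm{MSE}\ge1-(\gamma+\epsilon)^2-o_P(1)$.

**Part (b).** Put $\beta=\gamma-\theta$ and

$$
\mathcal D=\{(U,V):|U|_P^2\le n^{\theta/2},\ |V|_Q^2\le n^{\theta/2}\}.
$$

On $\mathcal D$, the splitting in Lemma 2 gives

$$
|\langle W,T\rangle|\lesssim\sqrt\ell\,\big(\|U\|_F|V|_Q+|U|_P\|V\|_F\big)\lesssim\sqrt{\ell n^{\theta/2}R}.
$$

Hence $|\langle W,T\rangle|\le\lambda R/2+o(\mathcal E)$ on $\mathcal D$.

For $0<\beta'<\beta$, truncate $U^*$ and $V^*$ to their first $n^{\beta'}$ rows. This point has $\lambda R=o(\mathcal E)$ and limiting MSE $1-\beta'^2$. It satisfies the row-norm constraint, and that constraint set lies inside $\mathcal D$. Compare with this point in (10), and let $\beta'\uparrow\beta$. A minimizer of $L$ over either set then satisfies

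$$
\mathrm{MSE}\le1-\beta^2+o(1),\qquad R\lesssim n^\beta .
\tag{12}
$$

**Part (c).** The retained cells are covered by $O(\log n)$ sets $[K]\times[K']$ with $KK'\le2n^{\gamma-\theta}$. On each, the squared Frobenius norm of $W$ is at most $\min(K,K')\|W_{[\max(K,K')]}\|^2\lesssim KK'$. The retained noise therefore has energy $o(\mathcal E)$. The retained region is a triangle of area $(\gamma-\theta)^2/2$. Approximating it by rectangles and using (6) gives the claim. ∎

### 5.6 Proof of Theorem 3

Let $(U,V)$ minimize $L$ over the compact set $\mathcal D$. We show that it lies in the interior.

Rotate so that $U^\top PU$ is diagonal. The rank-one terms $T_a=T(x_a,y_a)$ are then orthogonal. By (12),

$$
\sum_{a=1}^d\big(2\langle T_a,T^*\rangle-\|T_a\|_F^2\big)\ge(d\beta^2-o(1))\,\mathcal E .
\tag{13}
$$

Pass to any subsequence on which each $\log_n|x_a|_P^2$ has a limit $\xi_a\in[-\infty,\theta/2]$. If $\xi_a<-\beta$, then (12) gives $\|T_a\|_F^2=o(\mathcal E)$.

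Otherwise, use (11), which holds here for the same reason as before, together with (12). The energy of $T_a$ in the rows $i\ge n^s$ is $\lesssim\ell n^{\beta-\xi_a-s}$. Its energy in the columns $j\ge n^t$ is $\lesssim\ell n^{\beta+\xi_a-t}$. So for every $\epsilon>0$, up to energy $o(\mathcal E)$, the matrix $T_a$ is supported on a rectangle with sides at most $\beta-\xi_a+\epsilon$ and $\beta+\xi_a+\epsilon$.

For a rank-one matrix $X$ and any $X'$, we have $2\langle X,X'\rangle-\|X\|_F^2\le\|X'\|^2$. By (6), the $a$-th term of (13) is therefore at most

$$
\big((\beta^2-\xi_a^2)_++o(1)\big)\,\mathcal E .
$$

This forces $\xi_a=0$ for all $a$, and it shows that $\mathrm{MSE}\to1-\beta^2$.

All eigenvalues of $U^\top PU$ thus lie between $n^{-o(1)}$ and $n^{o(1)}$. By symmetry, so do those of $V^\top QV$. The point is interior to $\mathcal D$, so it is a local minimizer of $L$.

It remains to solve the equations for $\Gamma^a,\Gamma^b$ in (2). Consider the compact convex set

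$$
0\preceq\Gamma^a\preceq B^\top B/n,\qquad 0\preceq\Gamma^b\preceq A^\top A/n .
$$

On this set $F^a\succeq0$, so for large $n$,

$$
0\preceq\frac1n\sum_i\Big(F^a+\frac\lambda{r_i^u}I\Big)^{-1}\preceq\frac{\sqrt{n\ell}}n\cdot\frac{\sum_ip_i}{\lambda}\,I\preceq\frac{\sqrt{n\ell}}n\,U^\top PU=\frac{A^\top A}n .
$$

The same holds on the other side. The update of $(\Gamma^a,\Gamma^b)$ maps the set continuously into itself, and Brouwer's theorem gives a solution. ∎

### 5.7 Proof of Theorem 4

The estimates below hold w.h.p., uniformly in $\lambda$. Since $\alpha>1$, the matrices $U^{*\top}PU^*$ and $V^{*\top}QV^*$ converge almost surely to positive definite limits. In particular, $\|T^*\|_F^2$ is of order $\ell$.

*The SVD.* Let $K=\lceil\ell^{1/\alpha}\rceil$. The squared error inside the block is at most $8d\|W_{[K]}\|^2=O_P(K)$. The omitted energy is $O_P(\ell K^{1-\alpha})=O_P(K)$. This proves the second claim.

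*Small $\lambda$.* Let $K_1=\lceil\ell\log n\rceil\le n$ and $\Sigma=\sum_{i\le K_1}\widetilde Y_{i1}^2\ge K_1/2$. As in Lemma 3, one balanced pair copies these entries with $R\le\sqrt{K_1^\alpha\Sigma/\ell}$.

If $\lambda\le\frac18\sqrt{\ell K_1^{1-\alpha}}$, this pair lowers the loss by at least $\Sigma/4$. Identity (8) holds for every $\alpha$. It gives $\|T\|_F^2\ge K_1/4$, so the MSE diverges. We may therefore assume $\lambda\gtrsim\ell^{1-\alpha/2}$.

*Large $\lambda$.* Now put $K=\lceil\sqrt\ell\,\rceil$, $e=\|T-T^*\|_F$ and $e_0=\sqrt{\ell K^{1-\alpha}}$. It suffices to derive a contradiction from $e\le e_0n^{-\eta}$, for any fixed $\eta>0$. The subscripts $>$ and $\le$ denote indices above $K$ and at most $K$.

Let $I=(K,2K]$. By the law of large numbers, the rows of $T^*$ in $I$ have $d$-th singular value $\gtrsim e_0$. Hence $\sigma_d(T_I)\gtrsim e_0$, while $\|T\|\lesssim\sqrt\ell$. In particular, $T_I$ and $T$ have rank $d$ and the same row space.

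Let $\Xi=\ell^{-1/2}Q^{1/2}V(V^\top QV)^{-1}$. Its columns lie in that row space, and $P^{1/2}U=T\Xi$. Therefore

$$
\|U_>\|_F\ge K^{\alpha/2}\|T_I\Xi\|_F\ge K^{\alpha/2}\frac{\sigma_d(T_I)}{\|T\|}\,|U|_P\gtrsim\sqrt K\,|U|_P .
\tag{14}
$$

The same bound holds for $V$.

Chevet's inequality gives

$$
\|P_>^{1/2}W_{>,\le}\|\lesssim K^{(1-\alpha)/2},\qquad \|P_>^{1/2}W_{>,>}Q_>^{1/2}\|\lesssim K^{1/2-\alpha}.
$$

Restrict the stationarity equation $\lambda U=\sqrt\ell\,P^{1/2}(T^*-T+W)Q^{1/2}V$ to the rows above $K$. This gives

$$
\lambda\|U_>\|_F\lesssim\sqrt\ell\,K^{-\alpha/2}(e+\sqrt K)\,|V|_Q+\sqrt\ell\,K^{1/2-\alpha}\|V_>\|_F .
$$

Add the corresponding inequality for $V$. The last coefficient is of order $\ell^{3/4-\alpha/2}$, which is polynomially smaller than $\lambda$, so those terms can be absorbed. Using (14), we obtain

$$
\lambda\sqrt K\lesssim\sqrt\ell\,K^{-\alpha/2}(e+\sqrt K).
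$$

Since $\lambda\gtrsim\ell K^{-\alpha}$, it follows that $e_0\lesssim e+\sqrt K$. But $e_0$ is of order $\ell^{(3-\alpha)/4}$, which is polynomially larger than $\sqrt K$ because $\alpha<2$. This contradicts $e\le e_0n^{-\eta}$. ∎

## 6 Conclusions

Under Zipf's law and in the range (3), exact minimization and ideal tuning leave the $L_1$ and $L_2$ embedding estimators far from optimal. They recover at most a quarter of the learnable signal at the true dimension, and less than half at any fixed dimension. A norm bound prevents the transfer of scale between the factors and closes the gap.

Several questions remain. We have shown that good AMP fixed points exist, but not that the iteration reaches them. Theorem 4 has no matching upper bound for the $L_2$ estimator. Our exact formulas concern the quadratic loss and isotropic embeddings, and the limits are taken on a logarithmic scale, so they may be approached slowly. Extensions to the full Poisson likelihood and to unequal signal strengths would be of interest.
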